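\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Latency, Bandwidth and the Minimax Rate of Distributed\\ Estimation in Randomized One-hidden-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ agents receives a stream of samples from a randomized one-hidden-layer neural network. The input distributions are unknown and differ across agents, so the output weights may be unobservable to every single agent. We determine how accurately the agents can estimate these weights by time $T$, using any protocol. Let the network have diameter $\Delta\le T/8$, let each link carry $w$ bits per step, and let the eigenvalues of the pooled feature covariance decay as $k^{-b}$. Up to a factor $(nwT)^{o(1)}$, the minimax prediction error in the worst case over such networks is
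\[
(nT)^{-\frac b{b+1}}+(wT)^{-b}+(wT)^{-\frac b2}\Big(\frac1{wT}+\frac{\Delta^2}{T^2}\Big).
\]
The upper bound holds on every connected network, and the lower bound already holds on rings. On a ring with one-bit links, the centralized rate is reached at time $n^{(6b+4)/(b^2+3b+4)+o(1)}$ for $1<b<3$, and in nearly diameter time for $b\ge3$. The main tool is a lower bound on communication rounds that stays valid until the agents have exchanged almost their entire covariance matrices.
\end{abstract}

\section{Introduction}
A one-hidden-layer neural network with random, frozen hidden weights is linear in its output weights and approximates kernel regression \cite{rahimi}. Its centralized theory is well understood. If the eigenvalues of the feature covariance decay as $k^{-b}$, the optimal prediction error from $N$ samples is of order $N^{-b/(b+1)}$ \cite{cdv,rudi}.

Wang and Shahrampour \cite{ws} studied this model when the samples arrive at agents who cannot identify the parameter on their own. For a {\it consensus+innovation} update \cite{kar}, they proved asymptotic unbiasedness and bounded the steady-state variance. Their analysis leads to a more basic question. How well can locally unobservable agents know the parameter at time $T$, by any method, and how does the network enter the answer?

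Related work answers parts of this question. Decentralized gradient descent attains the centralized rate when all agents sample the same distribution and hold enough data \cite{rr,rrr}. Optimal bit budgets are known for nonparametric problems with a known design \cite{zhu,szabo}. For heterogeneous problems with condition number $\kappa$, about $\Delta\sqrt\kappa$ steps are necessary for restricted classes of algorithms \cite{as,scaman}, and recent optimality results with bandwidth constraints or stochastic gradients are set in oracle models \cite{tyurin,kluger}. Such restrictions matter, since agents that exchange whole covariance matrices need only one pass over the network. For unrestricted protocols, there are bit lower bounds for least squares without a conditioning assumption \cite{vww}, bounds nearly linear in the dimension for well-conditioned inputs \cite{ghadiri}, and quadratic bounds for one-way communication \cite{dks}. To our knowledge, the trade-off between rounds and bits that governs the estimation problem has not been determined.

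Our main contribution is the minimax rate as a joint function of sample size, diameter and bandwidth. Its network terms have a simple interpretation. In time $T$, the agents can share the covariance of about $\sqrt{wT}$ directions. On the remaining directions, whose eigenvalues are at most $(wT)^{-b/2}$, they must iterate. In $T/\Delta$ passes over the network, no protocol gains more than the Chebyshev factor $(\Delta/T)^2$. On the ring network used in \cite{ws}, this latency term alone decides when the centralized rate is reached.

Our protocol combines shared Gaussian projections, used for communication in \cite{core}, with the recursive sketched preconditioning of \cite{dmy,ds}. The lower bound is the main technical step. We split a random unitary matrix into a product held by several groups of agents. Whatever they communicate, a small further disclosure makes the rest of the product look uniformly random to all polynomials of bounded degree. The disclosure is modeled on density restoration in lifting theorems \cite{gpw}, and the use of group products follows \cite{gv}. A resolvent martingale then limits the progress of each round. The hard problem is a continuous relative of pointer chasing \cite{nw}, and we transfer the bound to networks by a simulation in the spirit of \cite{dassarma}.

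\section{Problem Statement}
\noindent{\bf Notation:} The following symbols recur.
\begin{center}
\begin{tabular}{|c||c|}
\hline
$\norm{\cdot}$, $\norm{\cdot}_F$ & Euclidean or operator norm, Frobenius norm\\ \hline
$\norm{x}_A^2$ & $x^\top Ax$\\ \hline
$A^*$ & conjugate transpose\\ \hline
$\lambda_k(A)$ & $k$-th largest eigenvalue\\ \hline
$e_1$ & first standard basis vector\\ \hline
$\mathsf U(k)$ & group of $k\times k$ unitary matrices\\ \hline
\end{tabular}
\end{center}

\subsection{Local Measurements}
Fix a hidden layer of any width $M$, with basis functions satisfying $|\phi|\le\sqrt2$, and put
\[
h(x)=(2M)^{-1/2}\big[\phi(x,\omega_1),\ldots,\phi(x,\omega_M)\big]^\top .
\]
Thus $\norm{h(x)}\le1$. The standard example is the cosine feature $\phi(x,\omega)=\sqrt2\cos(\nu^\top x+\varphi)$, with Gaussian $\nu$ and uniform $\varphi$. At each step, agent $i$ draws a fresh input $x$ from its own distribution and observes $x$ and
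\[
y=h(x)^\top\theta+v .
\]
All inputs and noises are independent, and the noise has mean zero and variance at most one. Let $G_i=\E[hh^\top]$ be the feature covariance at agent $i$, and let $G=n^{-1}\sum_iG_i$.

\begin{assumption}\label{A1}
We have $\norm\theta\le1$ and $\lambda_k(G)\le k^{-b}$ for all $k$, where $b>1$.
\end{assumption}

Nothing else is assumed about the $G_i$. They are unknown, and they may have low rank and unrelated eigenvectors.

\subsection{Multi-agent Network Model}
\begin{assumption}\label{A2}
The network is undirected and connected, with diameter $\Delta\ge1$. At each step, each agent sends $w\ge1$ bits to each neighbor.
\end{assumption}

Agents know the network, the hidden layer, $b$ and $T$. They have shared randomness and unlimited local computation.

We call a network {\it thin} if it is of one of two types. The first is a ring in which each agent is linked to its one or two nearest neighbors on each side. The second is a path with the remaining agents attached evenly to it as leaves. The second type realizes every order of diameter between a constant and $n$.

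\subsection{Minimax Error}
At time $T$, each agent $i$ outputs $\hat\theta_i\in\R^M$. Its error $\norm{\hat\theta_i-\theta}_G^2$ is the excess prediction error on the pooled input distribution. Let $\Ec(T)$ be the infimum of all $\eps$ such that, for every hidden layer, some protocol achieves
\[
\Pr\big(\max_i\norm{\hat\theta_i-\theta}_G^2\le\eps\big)\ge2/3
\]
on every instance satisfying Assumption \ref{A1}. We write $Z=nwT$ and
\begin{equation}\label{F}
\Fc=(nT)^{-\frac b{b+1}}+(wT)^{-b}+(wT)^{-\frac b2}\Big(\frac1{wT}+\frac{\Delta^2}{T^2}\Big).
\end{equation}

\section{Main Theoretical Results}
We state the upper bound, then the communication theorem behind the converse, and finally the converse. All proofs are in the Appendix.

\subsection{Achievable Error}
\begin{theorem}\label{T1}
For every $b>1$ and $\eta>0$ there is a constant $C$ such that, under Assumptions \ref{A1}--\ref{A2} and for all $T\ge8\Delta$,
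\[
\Ec(T)\le CZ^\eta\Fc .
\]
\end{theorem}

The bound involves neither $M$ nor any smallest eigenvalue, so it does not require global identifiability.

\subsection{Rounds Versus Bits}
Consider $2p$ players holding independent Haar matrices $Q_1,\ldots,Q_{2p}\in\mathsf U(k)$. Put $U=Q_p\cdots Q_1$ and $V=Q_{2p}\cdots Q_{p+1}$. For $t>1$ and $\varrho=1-1/t$, let
\begin{equation}\label{chain}
W=\begin{bmatrix}0&V\\U&0\end{bmatrix},\qquad \psi_\star=(I-\varrho W)^{-1}e_1 .
\end{equation}
In each round, every player writes a message of prescribed length on a common blackboard. A protocol {\it solves the chain problem} if the blackboard determines a vector $x$ such that $\norm{x-\psi_\star}\le1$ with probability at least $1-1/k$.

\begin{theorem}\label{T2}
For every $\gamma\in(0,1/8)$ there are $p$ and $k_0$ with the following property. Let $k\ge k_0$ and $k^{2\gamma}\le t\le k^{1-\gamma}$. If a randomized protocol solves the chain problem with $R$ rounds and $B\le k^{2-\gamma}$ bits in total, then
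\[
R\ge t\,k^{-2\gamma}\qquad\text{and}\qquad B\ge t\,k^{1-2\gamma}.
\]
\end{theorem}

The chain problem is a least-squares problem of dimension $O(k)$ and condition number $\kappa=O(t^2)$. Summing the Neumann series solves it with about $t$ rounds and $kt$ bits. Publishing the matrices solves it with one round and about $k^2$ bits. Theorem \ref{T2} says that no intermediate strategy gives a polynomial improvement.

\subsection{Matching Lower Bound}
\begin{theorem}\label{T3}
For every $b>1$ and $\eta>0$ there are $c>0$ and $\Delta_0$ such that, on every thin network with $\Delta\ge\Delta_0$ and for all $T\ge8\Delta$,
\[
\Ec(T)\ge cZ^{-\eta}\Fc .
\]
The bound holds for cosine features with a suitable width $M$ and input dimension $M$, for almost every hidden layer.
\end{theorem}

The instances behind the three network terms are globally identifiable and locally unobservable, as assumed in \cite{ws}.

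\section{Example: The Ring Network}
On a ring, $\Delta$ is of order $n$. For $T\ge n$, the first term of \eqref{F} dominates both $(wT)^{-b}$ and $(wT)^{-1-b/2}$. Counting bits therefore reveals no obstruction. Comparing the first term with the latency term gives the exact threshold.

\begin{corollary}
On a ring, let $w=\lceil n^\omega\rceil$ and $T=\lceil n^a\rceil$, with $\omega\ge0$ and $a>1$ fixed. As $n\to\infty$, we have $\Ec(T)=(nT)^{-b/(b+1)+o(1)}$ if and only if
\[
a\ge\frac{6b+4-\omega b(b+1)}{b^2+3b+4}.
\]
\end{corollary}

Thus nearly diameter time suffices exactly when $\omega\ge(3-b)/(b+1)$. The table gives the threshold for one-bit links. For comparison, it also gives the exponents at which the accelerated-gradient bound $(\Delta/T)^2$ and the bound $(wT)^{-b/2}$ for a single exchange of sketched covariances reach the centralized rate.
\begin{center}
\begin{tabular}{|c||c|c|c|}
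\hline
$b$ & accelerated & single exchange & optimal\\ \hline
$3/2$ & $13/7$ & $4$ & $52/43$\\ \hline
$2$ & $2$ & $2$ & $8/7$\\ \hline
$3$ & $11/5$ & $1$ & $1$\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}
We determined, up to a subpolynomial factor, the minimax error of distributed estimation under local unobservability for given size, diameter and bandwidth. The rate is tight on thin networks, while networks with wider cuts may allow a smaller error. The lower bound concerns agents that output a parameter vector, and its instances have high-dimensional inputs. Our protocol uses a spanning tree and stores a sketched covariance at each agent. It remains open whether an update of consensus+innovation type can attain the same rate.

\section*{Appendix}
Constants may depend on $b$ and on the fixed parameter $\gamma$. We use four standard facts.

(F1) If $f$ is real and $\lambda$-Lipschitz on $\mathsf U(m)$ in the Frobenius metric, then under Haar measure $\E e^{s(f-\E f)}\le e^{Cs^2\lambda^2/m}$ for all real $s$ \cite[Ch.~5]{meckes}. The geodesic metric is equivalent to this metric within a factor $\pi/2$.

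(F2) For Haar $Q\in\mathsf U(k)$ and $j\ge1$, $\E|\Tr Q^j|^2=\min(j,k)$ \cite{de}.

(F3) If $0\preceq\Sigma\preceq I$, $u\ge1$ and $m\ge C(\Tr\Sigma+u)$, then the sample covariance of $m$ independent $\mathcal N(0,\Sigma)$ vectors is within $1/2$ of $\Sigma$ with probability at least $1-e^{-u}$ \cite{kl}.

(F4) Let $A_1,\ldots,A_N$ be independent $m\times m$ matrices with $0\preceq A_i\preceq\Lambda I$ and $\sum\E A_i=NI$. Then $\sum A_i\succeq NI/2$ with probability at least $1-me^{-N/(8\Lambda)}$ \cite{tropp}.

\subsection{Proof of Theorem \ref{T1}}
Write $B=wT$ and $R=T/\Delta$. Fix a small $\gamma>0$ and put
\[
\rho=\lceil Z^\gamma\rceil,\qquad\eps=\rho^{2b+4}\Fc\ge1/Z .
\]
We attain error $8\eps$ with probability $1-o(1)$ as $Z\to\infty$, which suffices. The zero estimate has error at most one, so we assume $\eps\le1$. Define
\[
\eps_\ell=\rho^\ell\eps,\qquad m_\ell=\lceil\eps_\ell^{-1/b}\ln^2Z\rceil,\qquad\mu_\ell=m_\ell\eps_\ell .
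\]
Then $\mu_\ell\le\mu_{\ell+1}\le\rho\mu_\ell$. Let $L\ge0$ be the first index with $\eps_L\ge\eps_*:=\rho^bB^{-b/2}$. Since $\rho^4\eps_*^2\le\eps\le1$, we have $\eps_L\le1$ and $L\le1/\gamma$.

\smallskip\noindent{\bf Sketching.}
The agents use the $N=n\lfloor T/2\rfloor$ samples from the first half of the time and communicate during the second half. Let $\hat G=N^{-1}\sum hh^\top$ and $\hat g=N^{-1}\sum yh$. Let $\Omega$ be a shared $M\times m_0$ standard Gaussian matrix. Let $Y_\ell$ consist of the first $m_\ell$ columns of $\hat G^{1/2}\Omega$, and put
\[
K_\ell=Y_\ell^\top Y_\ell+\mu_\ell I .
\]
Each $K_\ell$ is an average of locally known matrices.

By concavity and Assumption \ref{A1}, $\E\Tr[\hat G(\hat G+\eps_\ell I)^{-1}]\le C\eps_\ell^{-1/b}$. Markov's inequality and (F3) show that, with probability $1-o(1)$, for all $\ell\le L$,
\begin{equation}\label{sand}
\tfrac12(\hat G+\eps_\ell I)\preceq \frac{Y_\ell Y_\ell^\top}{m_\ell}+\eps_\ell I\preceq\tfrac32(\hat G+\eps_\ell I).
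\end{equation}
The agents will compute a common vector $u$ with $\norm{u-\hat u}_{K_0}^2=o(\eps)$, where $\hat u=K_0^{-1}\Omega^\top\hat g$, and output $\Omega u$.

\smallskip\noindent{\bf Statistical error.}
The function $J(u)=\norm{\Omega u-\theta}_{\hat G}^2+\mu_0\norm u^2$ is minimized at $u_\star=K_0^{-1}\Omega^\top\hat G\theta$, and $J(u)=J(u_\star)+\norm{u-u_\star}_{K_0}^2$. By \eqref{sand},
\[
J(u_\star)=\mu_0\theta^\top\hat G^{1/2}(Y_0Y_0^\top+\mu_0I)^{-1}\hat G^{1/2}\theta\le2\eps .
\]
Averaging over the noise gives $\E\norm{\hat u-u_\star}_{K_0}^2\le m_0/N=o(\eps)$. Hence $J(u)\le3\eps$ with probability $1-o(1)$.

To pass from $\hat G$ to $G$, let $z=(\Omega^\top h/\sqrt{m_0},\theta^\top h)$ and $\bar z=z\mathbf 1\{\norm z^2\le5\}$. Given $\Omega$, let $\Sigma$ and $\bar\Sigma$ be their pooled second moments, and let $\hat\Sigma$ be the empirical second moment of $z$. The chi-squared tail gives $\E\Tr(\Sigma-\bar\Sigma)\le Ce^{-cm_0}=o(\eps)$. Apply (F4) with $\Lambda=6/\eps$ to the matrices $\bar z\bar z^\top+\eps I$, conjugated by $(\bar\Sigma+\eps I)^{-1/2}$. Since $N\eps\ge\rho/3$, we obtain $\Sigma\preceq2\hat\Sigma+2\eps I$ with probability $1-o(1)$. Evaluating at $(\sqrt{m_0}u,-1)$ yields
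\[
\norm{\Omega u-\theta}_G^2\le2J(u)+2\eps\le8\eps .
\]

\smallskip\noindent{\bf Preconditioning.}
For $\ell<L$, write $Y_\ell=[Y_{\ell+1},Y']$ and $H=Y_{\ell+1}^\top Y'$, and set
\[
P=\begin{bmatrix}K_{\ell+1}&H\\H^\top&H^\top K_{\ell+1}^{-1}H+4\rho\mu_\ell I\end{bmatrix}.
\]
The matrix $P-K_\ell$ is block diagonal, with blocks $(\mu_{\ell+1}-\mu_\ell)I$ and $(4\rho-1)\mu_\ell I-\Gamma$, where
\[
\Gamma=\mu_{\ell+1}Y'^\top(Y_{\ell+1}Y_{\ell+1}^\top+\mu_{\ell+1}I)^{-1}Y' .
\]
By \eqref{sand} at levels $\ell+1$ and $\ell$, we have $0\preceq\Gamma\preceq3\eps_{\ell+1}m_\ell I=3\rho\mu_\ell I$. Therefore
\begin{equation}\label{prec}
K_\ell\preceq P\preceq4\rho K_\ell .
\end{equation}
The solution of $P(x',x'')=(r',r'')$ is
\[
x''=\frac{r''-H^\top K_{\ell+1}^{-1}r'}{4\rho\mu_\ell},\qquad x'=K_{\ell+1}^{-1}(r'-Hx'').
\]
It takes two solves at level $\ell+1$ and two matrix-vector products.

\smallskip\noindent{\bf Recursion with finite precision.}
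Let $\delta=Z^{-A}$ for a large constant $A$. A {\it level-$\ell$ solver} maps any common vector $r$ to a common vector within $\delta\norm r$ of $K_\ell^{-1}r$. Every product with a common vector $x$ is computed to accuracy $\delta^2\norm x$, by summing rounded local products. Under \eqref{sand}, the matrices $K_\ell$, $K_\ell^{-1}$ and $H$ have norms at most $Z^C$. In this paragraph, $C$ does not depend on $A$.

The agents first compute $K_L$ and $\Omega^\top\hat g$ to accuracy $\delta^2$. They then have a level-$L$ solver that needs no communication. For $\ell<L$, let $\beta=1-(4\rho)^{-1/2}$, start from $x_0=x_{-1}=0$, and iterate
\[
x_{j+1}=(1+\beta^2)\big(x_j+P^{-1}(r-K_\ell x_j)\big)-\beta^2x_{j-1},
\]
applying $P^{-1}$ through the level-$(\ell+1)$ solver. The error $d_j=x_j-K_\ell^{-1}r$ satisfies
\[
d_{j+1}=2\beta\Phi d_j-\beta^2d_{j-1}+\xi_j ,
\]
where $\Phi=\frac{1+\beta^2}{2\beta}(I-P^{-1}K_\ell)$. In the $K_\ell$-norm $|\cdot|$, the inexact operations contribute $|\xi_j|\le Z^C\delta(|d_j|+\delta\norm r)$.

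By \eqref{prec}, $\Phi$ is self-adjoint for the $K_\ell$ inner product, with spectrum in $[0,1]$. The Chebyshev polynomial of the second kind of degree $j$ is bounded by $j+1$ on this interval. Solving the recurrence therefore gives
\[
|d_j|\le(2j+1)\beta^j|d_0|+\sum_{i<j}(j-i)\beta^{j-1-i}|\xi_i| .
\]
With $\bar\beta=(1+\beta)/2$ we have $(2j+1)\beta^j\le Z^C\bar\beta^j$. The discrete Gronwall inequality now yields
\[
|d_j|\le Z^C\big[(\bar\beta+Z^C\delta)^j+\delta^2\big]\norm r .
\]
For large $A$, it follows that $O(\sqrt\rho\ln Z)$ iterations give a level-$\ell$ solver. One call at level zero produces $u$.

\smallskip\noindent{\bf Time.}
Under \eqref{sand}, the local matrices have norms $Z^{O(1)}$. By Markov's inequality, so do the local parts of $\Omega^\top\hat g$, with probability $1-o(1)$. Each transmitted number thus needs $O(\ln Z)$ bits. To sum vectors of length $m$, the agents pipeline partial sums up a breadth-first tree, least significant bit first, and stream the total back down. This takes at most $3\Delta+O(m\ln Z/w)$ steps.

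The initial sum has length $m_L^2+m_0=O(B\rho^{-2}\ln^4Z)$, so it takes $3\Delta+o(T)$ steps. Level $\ell<L$ performs $O(\rho^{(\ell+1)/2}\ln^LZ)$ sums of length at most $m_\ell$. For such $\ell$ we have $\eps\le\eps_\ell<\eps_*$, and \eqref{F} gives
\[
\rho^{\ell/2}\le(\eps_*/\eps)^{1/2}\le\rho^{-2}\min\{R,\sqrt B\}.
\]
The function $s\mapsto(s/\eps)^{1/2}s^{-1/b}$ is monotone, and it is at most $\rho^{-2}B$ at both $s=\eps$ and $s=\eps_*$. Hence $\rho^{\ell/2}m_\ell=O(\rho^{-2}B\ln^2Z)$. All levels together take
\[
\rho^{-3/2}(R\Delta+B/w)\ln^{O(1)}Z=o(T)
\]
steps. Since $3\Delta\le3T/8$, the protocol finishes by time $T$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}
Throughout, $k\to\infty$ and $\tau=k^{-\gamma/2}$. For a random unitary $S$ and a subspace $F$, let $D(S|_F)$ be the relative entropy of the law of the restriction $S|_F$ with respect to its law under Haar measure. Write $D(S)$ when $F$ is the whole space. Call $S$ {\it spread} if
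\[
D(S|_F)\le\tau k\dim F\quad\text{for every }F .
\]

\begin{lemma}\label{L1}
Fix $p$ and $q$. Let $S_1,\ldots,S_p\in\mathsf U(k')$ be independent and spread, where $k/2\le k'\le k$, and put $S=S_p\cdots S_1$. For large $k$, every monomial of degree at most $q$ in the entries of $S$ and $\bar S$ has expectation within $k^{-\gamma p/5}$ of its Haar expectation.
\end{lemma}

\noindent{\it Proof.}
Let $\pi(S)=S^{\otimes a}\otimes\bar S^{\otimes a'}$ with $a+a'\le q$, and let $\Pi$ be its Haar mean. Since $\pi(S)\Pi=\Pi\pi(S)=\Pi$, independence gives
\[
\E\pi(S)-\Pi=(\E\pi(S_p)-\Pi)\cdots(\E\pi(S_1)-\Pi).
\]
It is therefore enough to show that $\norm{\E\pi(S)-\Pi}\le Cq\sqrt\tau\ln k$ for a single spread matrix $S$.

Fix unit tensors $x,y$ and put $f(S)=\Rea\langle y,\pi(S)x\rangle$. Let $\Lambda$ be the sum of the partial traces of $xx^*$ onto the individual tensor factors, conjugated for the last $a'$ factors. Then $\Lambda\succeq0$ and $\Tr\Lambda\le q$. By Cauchy--Schwarz, the derivative of $\pi$ in a skew-Hermitian direction $A$ satisfies
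\begin{equation}\label{der}
\norm{d\pi(A)x}^2\le q\Tr(A^*A\Lambda).
\end{equation}
For $l\ge0$ with $2^l\le k'/2$, let $F_l$ be the span of the top $2^l-1$ eigenvectors of $\Lambda$. Complete this chain with the whole space. Then $\dim F_{l+1}\le2^{l+2}$, and $\Lambda\preceq q2^{-l}I$ on $F_l^\perp$.

Let $f_l$ be the Haar conditional expectation of $f$ given $S|_{F_l}$. The matrices with a given restriction to $F_l$ form a coset of a unitary group of size at least $k/4$. By \eqref{der}, $f$ is $q2^{-l/2}$-Lipschitz along this coset. So is $f_{l+1}$, which is an average of right translates of $f$ within the coset. The Haar mean of $f_{l+1}$ on the coset is $f_l$.

The function $f_{l+1}$ depends only on $S|_{F_{l+1}}$. The variational formula for relative entropy and (F1) thus give, for every $s>0$,
\[
s\,|\E(f_{l+1}-f_l)|\le D(S|_{F_{l+1}})+Cs^2q^22^{-l}/k .
\]
The entropy is at most $\tau k2^{l+2}$. Optimizing over $s$ gives $|\E(f_{l+1}-f_l)|\le Cq\sqrt\tau$. Summing over the $O(\ln k)$ values of $l$ completes the proof. \hfill$\Box$

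\smallskip\noindent{\bf Enlarging the transcript.}
By averaging, we may assume that the protocol is deterministic. After deleting empty rounds, $R\le B$. The players holding the factors of $U$ form one {\it team}, and the others form the second team. We add disclosures to the transcript, and the protocol ignores them. Each disclosure depends on one player's matrix and on the earlier history. The matrices therefore stay independent given the history.

For the first team, we maintain public subspaces $E_1,\ldots,E_{p+1}$, initially zero, such that $Q_iE_i=E_{i+1}$ and $Q_i|_{E_i}$ is public. The {\it residual} $S_i$ is the map $Q_i:E_i^\perp\to E_{i+1}^\perp$, written in public orthonormal bases. The second team is treated in the same way.

To {\it open} a subspace $F\subset E_i^\perp$, publish $Q_i|_F$, then $Q_{i+1}$ on $Q_iF$, and so on to the end of the team. Also publish $Q_{i-1}^{-1}$ on $F$, and so on back to its start. Each of the team's subspaces grows by $\dim F$.

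To {\it clean} a team, open a violating subspace as long as some residual is not spread under its conditional law. By lower semicontinuity of relative entropy, these subspaces can be chosen from a fixed countable family in the public bases. If more than $k/2$ dimensions have been opened, open everything.

Each round gives two {\it steps}. In each step, one team posts its messages and is then cleaned. After these $2R$ steps, we perform $t'=\lceil10t\ln k\rceil$ further steps. At the $j$-th of them, the vector $W^{j-1}e_1$ is public and lies in one team's input space. We open its unopened component, if any, and clean that team. This makes $W^je_1$ public. There are at most $3k^2$ steps in all.

Consider the sum of $D(S_i)$ over all players, given the history. It starts at zero and is nonnegative. A message bit raises it by at most $\ln2$ in expectation. By the chain rule, opening $F$ at player $i$ lowers it by at least $D(S_i|_F)$ in expectation. The total dimension $\mathcal D$ of the violating subspaces opened therefore satisfies
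\begin{equation}\label{dims}
\E\mathcal D\le B/(\tau k)\le k^{1-\gamma/2}.
\end{equation}

\smallskip\noindent{\bf The public resolvent.}
Let $\hat W$ agree with $W$ on the opened input subspaces and vanish on their orthogonal complement. This is a public partial isometry. Put
\begin{gather*}
X=(I-\varrho\hat W)^{-1},\qquad\Psi=X+X^*-I,\\
\psi=Xe_1,\qquad Y=e_1^*\Psi e_1+\Tr\Psi/(2k).
\end{gather*}
Then $\norm X\le t$, and direct multiplication gives
\begin{equation}\label{ward}
\Psi=X^*(I-\varrho^2\hat W^*\hat W)X=X(I-\varrho^2\hat W\hat W^*)X^* .
\end{equation}
In particular, $\Psi\succeq0$ and $\norm\psi^2\le tY$. Initially $X=I$ and $Y=2$.

\begin{lemma}\label{L2}
Let $p$ be large enough in terms of $\gamma$. Suppose that one team is clean and that the other has opened at most $k^{1-\gamma/4}$ dimensions. Let $X^+$ be the value that $X$ would take if the clean team opened everything. Given the history,
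\begin{equation}\label{mean}
\norm{\E X^+-X}\le k^{-20}.
\end{equation}
If also $Y\le\ln k$, then
\begin{equation}\label{var}
\E\big(\norm{(X^+-X)e_1}^2-k^\gamma\big)_+\le k^{-20}.
\end{equation}
\end{lemma}

\noindent{\it Proof.}
There is nothing to prove if the team has opened everything. Otherwise, let $S\in\mathsf U(k')$ be the product of its residuals. Let $J_i$ and $J_o$ be the isometries from $\C^{k'}$ onto its unopened input and output spaces. Opening everything adds $J_oSJ_i^*$ to $\hat W$. We have
\[
\hat WJ_i=0,\qquad J_o^*\hat W=0,\qquad J_i^*J_o=0 .
\]
Put $H=\varrho XJ_o$, $\Theta=J_i^*H$ and $g=J_i^*\psi$. The two middle factors in \eqref{ward} dominate $J_iJ_i^*$ and $J_oJ_o^*$, respectively. Also $J_o^*X=J_o^*$. Hence
\begin{equation}\label{sizes}
\norm g^2\le Y,\quad\norm H_F^2\le2kY,\quad\Theta^*\Theta\preceq J_o^*\Psi J_o=I .
\end{equation}
Moreover, $\Theta=\varrho^2J_i^*X\hat WJ_o$, and $\hat WJ_o$ involves only the opened part of the other team. Thus $\Theta$ has rank at most $k^{1-\gamma/4}$.

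For every integer $m\ge1$, the resolvent identity gives
\begin{equation}\label{exp}
X^+-X=\sum_{j=0}^{m-1}HS(\Theta S)^jJ_i^*X+\Xi,
\end{equation}
where $\Xi=\varrho X^+J_oS(\Theta S)^mJ_i^*X$. In particular, $\norm\Xi\le t^2\norm{(\Theta S)^m}$.

We first make three estimates for Haar $S$.

(a) Each term of the sum in \eqref{exp} has mean zero, since multiplying $S$ by a phase preserves its law.

(b) Let $P_1$ and $P_2$ project onto the ranges of $\Theta$ and $\Theta^*$. By (F1) and a union bound over nets in these ranges, $\E\norm{P_2SP_1}^{2r}\le C_rk^{-\gamma r/4}$ for each fixed $r$. Also $\norm{(\Theta S)^m}\le\norm{P_2SP_1}^{m-1}$. We can therefore fix $m=m(\gamma)$ such that $\E\norm{(\Theta S)^m}_F^2\le k^{-100}$.

(c) Let $\zeta=\sum_{j<m}HS(\Theta S)^jg$. For a row $a^*$ of $H$, the function $a^*S(\Theta S)^jg$ has mean zero and is $(j+1)\norm a\norm g$-Lipschitz in $S$. By (F1), Minkowski's inequality and \eqref{sizes},
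\[
\E\norm\zeta^{2r}\le C_{m,r}\big(\norm H_F^2\norm g^2/k\big)^r\le C'_{m,r}Y^{2r}.
\]
We fix $r=\lceil30/\gamma\rceil+1$.

Each of these three estimates concerns polynomials in $S,\bar S$ of degree at most $q=2mr$. The absolute values of their coefficients sum to at most $k^{C(\gamma)}$, independently of $p$. By Lemma \ref{L1}, we can choose $p=p(\gamma)$ so that the estimates hold for the actual $S$ with additive error $k^{-100}$.

Now (a) and (b) give \eqref{mean}. If $Y\le\ln k$, then (c) gives
\[
\E(2\norm\zeta^2-k^\gamma)_+\le2^rk^{-\gamma(r-1)}\E\norm\zeta^{2r}\le k^{-25}.
\]
Since $(X^+-X)e_1=\zeta+\Xi e_1$, this and (b) give \eqref{var}. \hfill$\Box$

\smallskip\noindent{\bf Progress in one step.}
Freeze $X$ at the end of the first step after which $Y>\ln k$ or some team has opened more than $k^{1-\gamma/4}$ dimensions. Let $X_s,\psi_s,Y_s$ denote the resulting values after step $s$.

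Consider a step taken before freezing. Only one team acts, so its matrix $X^+$ is the same random variable before and after the step. Lemma \ref{L2} applies at both times. Writing $\E_s$ for conditioning on the history after step $s$, we get from \eqref{mean} that
\begin{equation}\label{mart}
\norm{\E_sX_{s+1}-X_s}\le2k^{-20}.
\end{equation}
Jensen's inequality and \eqref{mean} also give
\[
\norm{\psi_{s+1}-\psi_s}^2\le2\E_{s+1}\norm{(X^+-X_s)e_1}^2+2k^{-40}.
\]
The left side vanishes unless the step opens a nonzero subspace. Let $O_s$ be that event. By \eqref{var},
\[
\E\norm{\psi_{s+1}-\psi_s}^2\le2k^\gamma\Pr(O_s)+O(k^{-20}).
\]
This bound and \eqref{mart} hold trivially after freezing. Among the first $2R$ steps, at most $\min\{2R,\mathcal D\}$ open anything. By \eqref{mart} and $\norm{\psi_s}\le t$, the cross terms between increments are negligible. With \eqref{dims}, we obtain
\begin{equation}\label{up}
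\E\norm{\psi_{2R}}^2\le2+2k^\gamma\min\{2R,\,Bk^{\gamma/2-1}\}.
\end{equation}

\smallskip\noindent{\bf Progress needed.}
Let $s_\star=2R+t'$ be the last step. Since $Y$ is affine in $X$ and $X^*$, \eqref{mart} gives $\E Y_{s_\star}=2+o(1)$. Thus $\E\norm{\psi_{s_\star}}^2\le3t$. By Markov's inequality, \eqref{dims} and $t'=o(k^{1-\gamma/4})$, freezing has probability $o(1)$. If it does not occur, then at the end $\hat W^je_1=W^je_1$ for all $j\le t'$, and
\[
\norm{\psi_{s_\star}-\psi_\star}\le2t\varrho^{t'}=o(1).
\]

Next, $e_1^*\psi_\star=\sum_{j\ge0}\varrho^{2j}e_1^*Q^je_1$, where $Q=VU$ is Haar. The terms are orthogonal in $L^2$ by phase invariance. For $j\ge1$, conjugation invariance and (F2) give
\[
\E|e_1^*Q^je_1|^2=\frac{\E|\Tr Q^j|^2+k}{k(k+1)}\le\frac2k .
\]
Hence $\E|e_1^*\psi_\star-1|^2=O(t/k)=o(1)$. Applying \eqref{ward} to $W$ itself shows that, with probability $1-o(1)$,
\[
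\norm{\psi_\star}^2=\frac{2\Rea e_1^*\psi_\star-1}{1-\varrho^2}\ge\frac t4 .
\]

Let $u$ be a unit vector in the direction of the protocol's output. It is determined by the history after step $2R$. By the last three displays, $\Rea u^*\psi_{s_\star}\ge\sqrt t/3$ with probability $1-o(1)$. By Cauchy--Schwarz, the exceptional event contributes $o(\sqrt t)$ to the expectation. Using \eqref{mart} once more,
\[
\E\norm{\psi_{2R}}\ge\E\Rea u^*\psi_{2R}\ge\E\Rea u^*\psi_{s_\star}-o(1)\ge\frac{\sqrt t}4 .
\]
The right side of \eqref{up} is therefore at least $t/16$. For large $k$, this gives both claimed bounds. \hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}
We use cosine features with input dimension $M$. Almost surely the $M$ frequencies are linearly independent. Every vector with entries bounded by $M^{-1/2}$ then equals $h(x)$ for some $x$. We may thus specify an instance by the law of $h$ on this cube. The noise is standard Gaussian.

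\smallskip\noindent{\bf The statistical term.}
Take $M=\lceil(nT)^{1/(b+1)}\rceil$, and let $h$ have independent entries $\pm M^{-b/2}$, so that $G=M^{-b}I$. The ball of radius $1/10$ contains $2^M$ parameters at mutual distance at least $1/20$. The corresponding laws of the pooled data have pairwise relative entropies at most $M/50$. Fano's inequality gives $\Ec(T)\ge cM^{-b}\ge c'(nT)^{-b/(b+1)}$.

\smallskip\noindent{\bf Simulating the network.}
Fix $\gamma\in(0,1/8)$ and take $p$ from Theorem \ref{T2}. A thin network of large diameter contains $2p$ groups with the following properties: each has at least $cn$ agents, each has $O(1)$ outgoing links, and their mutual distances exceed $\ell=\lceil c\Delta\rceil$. We take equally spaced segments of the ring or path, with their leaves. Player $i$ simulates group $i$. Agents outside the groups get $h=0$, and their noise and coins are public.

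Divide time into periods of $\ell$ steps. During a period, nothing sent by one group can reach another. Each player can therefore simulate its group for the whole period from the earlier blackboard. It then posts the $O(w\ell)$ bits that left its group, which lets everyone update the outside agents. A run of length $T$ costs $O(T/\Delta)$ rounds and $O(wT)$ bits.

\smallskip\noindent{\bf A linear system.}
Consider the equations
\[
x_{i+1}-c_iQ_ix_i=\mathbf 1\{i=2p\}e_1,\qquad1\le i\le2p,
\]
where $x_{2p+1}=x_1$, $c_p=c_{2p}=\varrho$, and all other $c_i$ equal one. Their solution has $(x_1,x_{p+1})=\psi_\star$. Write the system over the reals as $Ax=r$, in dimension $M=4pk$. Player $i$ knows the $i$-th block row $A_i$. After a cyclic reordering of the rows, $A=I-A'$ with $\norm{A'}\le1$ and $\norm{A'^{2p}}=\varrho^2$. Hence
\[
\norm A\le2,\qquad\norm{A^{-1}}\le2pt .
\]

\smallskip\noindent{\bf Estimation solves the system.}
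Put $s=M^{-b}$, and suppose that $\Ec(T)<c_0s/t^2$ for a sufficiently small constant $c_0$. The players maintain a public vector $x$ and a bound $\beta\ge\norm{r-Ax}$, starting with $x=0$ and $\beta=1$. Set
\[
\theta=\frac{A^{-1}(r-Ax)}{2pt\beta},\qquad\text{so that }\norm\theta\le1 .
\]
Player $i$ knows $A_i\theta$. It gives its agents features $h=\frac12\sqrt s\,A_i^\top\zeta$, where $\zeta$ is uniform on an orthogonal basis of $\R^{2k}$, scaled so that $\E\zeta\zeta^\top=I$. It can then generate their labels without knowing $\theta$.

A uniformly random basis satisfies $\norm{A_i^\top\zeta}_\infty\le C\sqrt{\ln k}$ for all its elements with positive probability, and the player fixes such a basis. Since $b>1$, the features then lie in the required cube for large $k$. Also
\[
cs\,A^\top A\preceq G\preceq sI,
\]
so Assumption \ref{A1} holds. Here $G$ is invertible, while each agent's covariance has rank at most $2k<M$.

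The players simulate the estimator, and one of them obtains an output $\hat\theta$. With probability at least $2/3$, the vector $x'=x+2pt\beta\hat\theta$ satisfies
\[
\norm{r-Ax'}=2pt\beta\norm{A(\hat\theta-\theta)}\le\beta/(8p).
\]
This player posts $x'$ using $O(k\ln k)$ bits. In a successful run, that precision changes the residual by at most $\beta/(8p)$. Each player then announces whether its block of the residual has norm at most $\beta/(4p)$. If all agree, they replace $x$ by the posted vector and halve $\beta$.

Updates stop once $\beta\le1/(2pt)$, at which point $\norm{x-A^{-1}r}\le1$. With fresh randomness in each attempt, $O(\ln k)$ attempts suffice with probability at least $1-1/k$. We have solved the chain problem with
\[
R=O\big(\tfrac T\Delta\ln k\big),\qquad B=O\big((wT+k\ln k)\ln k\big).
\]

\smallskip\noindent{\bf Choice of parameters.}
Take any integer $k$ with $(wT)^{1/2+4\gamma}\le k\le wT$, and put
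\[
t=k^{3\gamma}\min\{T/\Delta,\;wT/k\}.
\]
Here $k$ is large because $wT\ge8\Delta_0$. Since $wT\le k^{2-4\gamma}$, we have $k^{2\gamma}\le t\le k^{1-\gamma}$ and $B\le k^{2-\gamma}$. But
\[
\min\{R,B/k\}\le Ctk^{-3\gamma}\ln^2k<tk^{-2\gamma},
\]
which contradicts Theorem \ref{T2}. Therefore
\[
\Ec(T)\ge\frac{c_0s}{t^2}\ge ck^{-b-6\gamma}\max\Big\{\frac{\Delta^2}{T^2},\frac{k^2}{(wT)^2}\Big\}.
\]
The choice $k=wT$ gives the second term of \eqref{F}, and $k=\lceil(wT)^{1/2+4\gamma}\rceil$ gives the last two, each up to a factor $(wT)^{-(4b+6)\gamma}$. Taking $\gamma\le\eta/(4b+6)$ completes the proof. \hfill$\Box$

\end{document}
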